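\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rev}{\mathcal{R}}
\newcommand{\pay}{\mathcal{P}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{\LARGE \bf Exact Revenue Adequacy Conditions and Sharp Coverage\\
of Transport Rights in Energy Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The administrator of an energy market pays suppliers, operating costs, and holders of financial transmission rights out of what consumers pay at locational prices. Convexity guarantees that the rights can be paid, but gas and AC power networks are not convex. A recent result replaces convexity by star-shapedness and concludes that net revenue is non-negative. We strengthen that result to conditions that are necessary and sufficient and that account for rights and operating costs, and we correct its statement for local optima. For potential-driven networks the conditions reduce to an inequality along paths. For gas networks with common pressure limits, revenue is at least twice the cost of compression. When compression is free or absent, revenue covers the fraction $2/n$ of every feasible portfolio of rights, where $n$ is the number of nodes on a longest path, and this fraction is sharp. For meshed AC networks of any size, we prove adequacy with binding lower voltage limits under explicit bounds on price dispersion. For lossless AC networks with regulated voltages and $30^\circ$ angle limits, adequacy is guaranteed exactly when no cycle has more than 41 lines.
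\end{abstract}

\section{Introduction} \label{sec:intro}

A pricing mechanism for a transport network is viable only if its administrator can meet the obligations that the mechanism creates. This requirement, known as revenue adequacy, has two forms. The weak form asks that receipts from consumers cover payments to suppliers. The strong form asks that the remaining surplus also pay the holders of financial transmission rights (FTRs).

In electricity markets the strong form is enforced by issuing only portfolios of rights that the network could carry simultaneously. Hogan justified this test \cite{hogan}, and Philpott and Pritchard proved it valid for convex pool markets \cite{philpott}. Lesieutre and Hiskens showed that it can fail under AC power flow \cite{lesieutre}. Later studies address shortfalls by changing the pricing rule \cite{garcia}, or trace them to differences between the linear models used for the auction and the dispatch \cite{trieschman}.

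For non-convex networks, the available guarantees mostly concern the weak form. Ndrio, Winnicki, and Bose proved it for AC optimal power flow (OPF) when no lower voltage limit binds, and noted that this hypothesis is not necessary \cite[Thm.~2]{ndrio}. Conditions on prices that make a convex relaxation exact are known when the AC lines form a tree \cite{hotz}. Rudkevich and Zlotnik proved adequacy for steady-state optimal gas flow (OGF) and identified the compression component of gas prices \cite{rudkevich}.

The work closest to ours is by Misra, Vuffray, Zlotnik, and Rudkevich \cite{misra}, whose market model we adopt. Their main theorem asserts the weak form at any local optimum that satisfies a constraint qualification, provided that the set of feasible injections is globally or locally star shaped about zero. They verify this for DC power flow, for gas flow, and for AC power flow with slack lower voltage limits. Their theorem does not address necessity, and it does not bound revenue in terms of the FTR payments and compressor costs that motivate it.

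We treat these questions here. Theorem~\ref{thm:main} characterizes the obligations that revenue covers, with no constraint qualification, and shows that star-shapedness is necessary and sufficient at global optima. At local optima star-shapedness is not sufficient, so \cite[Thm.~1]{misra} needs a correction. Theorem~\ref{thm:path} turns the characterization into an inequality along paths. The network results rest on a further idea. Star-shapedness supplies one variation of the state that works for all prices, whereas we let the variation depend on the prices. This gives positive lower bounds on revenue, and it applies at points where the feasible set is not locally star shaped.

Section~\ref{sec:model} contains the model and the general conditions. Section~\ref{sec:gas} treats DC power flow and gas flow, Section~\ref{sec:ac} treats AC power flow, and Section~\ref{sec:conc} discusses consequences for market design.

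\section{General Model and Exact Revenue Adequacy Result} \label{sec:model}

We add rights and an operating cost to the model of \cite{misra}. All functions are continuously differentiable near the feasible set.

\subsection{Commodity Market with Rights and Operating Costs}

Let $q\in\R^N$ be the traded supplies, $d$ the fixed withdrawals, $x$ the net injections, and $y$ the remaining states and controls. The market is cleared by solving
\begin{subequations} \label{eq:market}
\begin{align}
\min_{q,x,y}\quad & c(q)+C(y) \\
\mbox{s.t.}\quad & \underline q\le q\le\overline q && \underline\mu,\overline\mu \\
& x-q+d=0 && \lambda \\
& H(x,y)=0 && \nu_e \label{eq:H}\\
& G(x,y)\le0, && \nu_i \label{eq:G}
\end{align}
\end{subequations}
with the multipliers shown on the right. The \emph{bids} consist of $c$, $d$, and the nomination limits $\underline q,\overline q$. The administrator bears the cost $C$. We write $\s$ for the set defined by \eqref{eq:H} and \eqref{eq:G}, and $\s_x$ for its projection on $x$.

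A portfolio of rights is a vector $z\in\R^N$ of notional injections. The net revenue and the payment owed on $z$ are
\begin{equation}
\rev=-\lambda^Tx,\qquad \pay(z)=-\lambda^Tz.
\end{equation}
For $\rho\ge0$, we call an outcome \emph{$\rho$-adequate} if
\begin{equation}
\rev\ge\rho\,\pay(z)\quad\mbox{for all } z\in\s_x.
\end{equation}
The weak form of adequacy is $\rho=0$, and the strong form is $\rho=1$. An intermediate value means that feasible rights are fully funded after they are scaled by $\rho$.

\subsection{Revenue Adequacy}

For $(x,y)\in\s$, let $G_A$ collect the active inequalities. Let $\Lambda(x,y)$ be the set of $\lambda$ for which
\begin{equation} \label{eq:kkt}
(\lambda,\nabla C)+\nabla H^T\nu_e+\nabla G_A^T\nu_i=0,\qquad \nu_i\ge0
\end{equation}
has a solution. The price at any Karush--Kuhn--Tucker (KKT) point of \eqref{eq:market} lies in $\Lambda(x,y)$. Conversely, each $\lambda\in\Lambda(x,y)$ is a KKT price for the cost $c(q)=\lambda^Tq$ with slack nomination limits. The cone of linearized feasible directions is
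\begin{equation}
\F=\{\delta=(\delta_x,\delta_y)\mid \nabla H\,\delta=0,\ \nabla G_A\,\delta\le0\}.
\end{equation}
Multiplying \eqref{eq:kkt} by $\delta$ gives the following inequality, which for $C=0$ is the computation made in \cite{misra}.

\begin{lemma} \label{lem:basic}
If $\lambda\in\Lambda(x,y)$ and $\delta\in\F$, then
$\rev\ge\pay(x+\delta_x)-\nabla C^T\delta_y$.
\end{lemma}

The \emph{kernel} $\K$ is the set of $z$ such that the segment $[x,z]$ lies in $\s_x$ for every $x\in\s_x$. In the terminology of \cite{misra}, $\s_x$ is globally star shaped (GSS) if $0\in\K$. It is locally star shaped (LSS) at $x$ if $(1-s)x\in\s_x$ for all small $s\ge0$. Neither property suffices at a local optimum, even under the Mangasarian--Fromovitz constraint qualification (MFCQ).

\begin{example} \label{ex:fold}
Let $\s=\{(x,y)\mid x=y^3-3y+3\}$, so that $\s_x=\R$. Take $c(q)=q$, $C=0$, $d=0$, and $0\le q\le2$. The point $q=x=y=1$ is a strict local minimum, and its active constraint gradients are linearly independent. Its unique price is $\lambda=1$, so $\rev=-1$. Adding the constraint $|y|\le3$ gives a compact example with $\s_x=[-15,21]$.
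\end{example}

The proof of \cite[Thm.~1]{misra} assumes that a direction in $\s_x$ lifts to a direction in $\s$ at the given state, and this fails in Example~\ref{ex:fold}. The three applications in \cite{misra} construct such lifts explicitly. We make the lift a condition.

\begin{condition} \label{con:lift}
The point $(x,y)\in\s$ has a \emph{lift toward $z$ with saving $\gamma\in\R$} if there is a $\delta_y$ with $(z-x,\delta_y)\in\F$ and $-\nabla C^T\delta_y\ge\gamma$.
\end{condition}

Our general result follows. In part (c), a pair of equal nomination limits counts as one equality constraint.

\begin{theorem}[Exact Revenue Adequacy] \label{thm:main}
\mbox{}

(a) Suppose that $\Lambda(x,y)\ne\emptyset$. Then $\rev\ge\pay(z)+\gamma$ for every $\lambda\in\Lambda(x,y)$ if and only if Condition~\ref{con:lift} holds.

In (b) and (c), let $C=0$ and let $\s$ be non-empty and compact.

(b) We have $z\in\K$ if and only if, for all bids, $\rev\ge\pay(z)$ at every global optimum with slack nomination limits, priced at $\lambda=\nabla c(q)$. In particular, GSS is necessary for $\rev\ge0$ to hold for all bids.

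(c) Let $(q^*,x^*)$ be globally optimal for arbitrary bids, and let MFCQ hold for \eqref{eq:market} at every feasible $(q^*,x^*,y)$. Then one of these points has a KKT price with $\rev\ge\pay(z)$ for all $z\in\K$ simultaneously. If $\s_x$ is only LSS at $x^*$, then one of them has a KKT price with $\rev\ge0$.
\end{theorem}

The tools are classical. Part (a) uses linear programming duality, and part (b) uses a nearest-point argument in the manner of Krasnosel'skii \cite{krasnoselskii}. Part (c) uses the penalty proof of the multiplier rule \cite{bertsekas}, and its last claim is related to the sensitivity bounds in \cite{gauvin}.

\begin{proof}
(a) Minimizing $\rev-\pay(z)=\lambda^T(z-x)$ subject to \eqref{eq:kkt} is a feasible linear program. Its dual maximizes $-\nabla C^T\delta_y$ subject to $(z-x,\delta_y)\in\F$. The primal value is therefore at least $\gamma$ exactly when some dual feasible point has value at least $\gamma$.

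(b) If $z\in\K$, a short step from $x$ toward $z$ is feasible, so $\nabla c(q)^T(z-x)\ge0$.

If $z\notin\K$, choose $x^0\in\s_x$ such that $w(s)=x^0+s(z-x^0)$ leaves $\s_x$ for some $s\in(0,1]$. The Lipschitz function $D(s)=\operatorname{dist}^2(w(s),\s_x)$ vanishes at $0$, so $D'(s)>0$ for some $s\in(0,1)$. Let $x\in\s_x$ be nearest to $w=w(s)$. The function $|w(\cdot)-x|^2$ majorizes $D$ and equals it at $s$. Hence $2(w-x)^T(z-x^0)=D'(s)$, and
\[
(w-x)^T(z-x)=\tfrac12(1-s)D'(s)+|w-x|^2>0.
\]
Take $d=0$, wide nomination limits, and $c(q)=|q-(w+x)/2|^2$. The unique optimal injection is $x$. Its price is $\lambda=x-w$, which gives $\rev<\pay(z)$.

(c) Let $V_K(u)$ be the minimum of
\[
c(q)+|q-q^*|^2+\tfrac K2|x-q+d-u|^2
\]
over $\underline q\le q\le\overline q$ and $(x,y)\in\s$. Attach to each minimizer the vector $\lambda=K(x-q+d-u)$. Consider sequences $K_k\to\infty$ and $u^k\to0$ with $V_{K_k}(u^k)\le c(q^*)$, and corresponding minimizers $(q^k,x^k,y^k)$ and vectors $\lambda^k$.

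Any limit of the minimizers is feasible for \eqref{eq:market} and has $c(q)+|q-q^*|^2\le c(q^*)$, so it has the form $(q^*,x^*,y)$. Let $(\nu_0^k,\mu^k,\nu^k)$ be Fritz John multipliers of the penalized problem, where $\nu^k_0$ weights the objective. Scale them so that $(\nu_0^k,\nu_0^k\lambda^k,\mu^k,\nu^k)$ has unit norm. A subsequence of these vectors converges to a non-zero Fritz John multiplier of \eqref{eq:market}, and MFCQ makes its first entry positive. Along this subsequence, $\lambda^k$ thus converges to a KKT price.

For the first claim take $u^k=0$. Then $x^k$ is a point of $\s_x$ nearest to $q^k-d$. For $z\in\K$ we have $[x^k,z]\subseteq\s_x$, so $(\lambda^k)^T(z-x^k)\ge0$. This inequality passes to the limit.

For the second claim, note that the above also shows $V_K(0)\to c(q^*)$. Choose $K_k\ge k$ with $V_{K_k}(0)\ge c(q^*)-k^{-2}$. For large $k$, LSS gives $V_{K_k}(-sx^*)\le c(q^*)$ on $0\le s\le1/k$. This Lipschitz function of $s$ therefore has derivative at most $1/k$ at some $s_k\in(0,1/k)$. Take $u^k=-s_kx^*$. By the majorization argument in (b), the derivative equals $(\lambda^k)^Tx^*$. In the limit, $\rev\ge0$.
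\end{proof}

The case $C=0$, $z=0$, $\gamma=0$ of the sufficiency in (a) is what the argument of \cite{misra} establishes, here without MFCQ.

\subsection{Path Condition for Potential Networks}

Consider a connected graph with oriented edges $e=(i,j)$, and write $\dv$ for net nodal outflow. A \emph{potential network} with conductances $k_e>0$ has $C=0$ and
\begin{subequations} \label{eq:potential}
\begin{align}
&x=\dv(k\varphi),\qquad u_i-u_j=F_e(\varphi_e),\\
&u_s-u_t\le D_{st}\quad\forall (s,t)\in\mathcal T, \label{eq:diff}
\end{align}
\end{subequations}
where $\mathcal T$ is a set of ordered pairs of distinct nodes. Each $F_e$ is odd, strictly increasing, and $C^1$ on a symmetric open interval, and is $C^2$ near points where $F_e'>0$. Reversing an edge changes the sign of $\varphi_e$. The feasible states $(u,\varphi)$ do not depend on $k$.

\begin{condition} \label{con:path}
For all feasible states $(u,\varphi)$ and $(u',\varphi')$, every pair $(s,t)$ that is active at $u$, and every simple path $P$ oriented from $s$ to $t$,
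\begin{equation} \label{eq:path}
\sum_{e\in P}F_e'(\varphi_e)\,(\varphi_e-\rho\varphi'_e)\ge0.
\end{equation}
\end{condition}

\begin{theorem} \label{thm:path}
If Condition~\ref{con:path} holds, then every KKT point is $\rho$-adequate, for all conductances and bids. Conversely, suppose that \eqref{eq:path} fails at a state with $F_e'(\varphi_e)>0$ on all edges. Then there are conductances and separable, strictly convex quadratic costs for which the globally optimal injection and its price are unique and are not $\rho$-adequate.
\end{theorem}

\begin{proof}
Let $J_e$ be the multiplier of the law on edge $e$, and put $r_e=F_e'(\varphi_e)/k_e\ge0$. Equation \eqref{eq:kkt} reads
\begin{equation} \label{eq:adjoint}
\lambda_j-\lambda_i=r_eJ_e,\qquad \dv J=\sum\mu_{st}(\mathbf 1_s-\mathbf 1_t),
\end{equation}
where the sum is over active pairs and $\mu_{st}\ge0$. Let $T_e$ be the summand in \eqref{eq:path}. It vanishes when $r_e=0$. For $z=\dv(k\varphi')$ we have
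\begin{equation} \label{eq:JT}
\rev-\rho\pay(z)=\sum_eJ_eT_e.
\end{equation}
Let $J^{st}$ be a unit flow from $s$ to $t$ that minimizes the energy $\sum r_e(J_e^{st})^2$. As in Thomson's principle for electrical networks, $rJ^{st}$ is orthogonal to all circulations, and by \eqref{eq:adjoint} so is $rJ$. The circulation $\Gamma=J-\sum\mu_{st}J^{st}$ therefore satisfies $\sum r_e\Gamma_e^2=0$ and contributes nothing to \eqref{eq:JT}.

Decompose $J^{st}$ into simple $s$--$t$ paths and cycles that follow its direction. Around such a cycle, the non-negative numbers $r_e|J^{st}_e|$ sum to zero, so $r_e=T_e=0$ there. Hence \eqref{eq:JT} is a non-negative combination of the sums in \eqref{eq:path}.

For the converse, put $k_e=1$ on the violating path $P$ and $k_e=\epsilon$ elsewhere. Take $J=J^{st}$ and define $\lambda\in\Lambda$ by \eqref{eq:adjoint}. The energy of $J$ is at most that of the unit flow along $P$, so $J_e\to0$ off $P$ as $\epsilon\to0$. By conservation, $J_e\to1$ on $P$. Fix $\epsilon$ so small that \eqref{eq:JT} is negative.

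It remains to make this outcome globally optimal. Two solutions of the edge laws with different flows satisfy $(x-\tilde x)^T(u-\tilde u)>0$, so injections determine potential differences. The Jacobian of $u\mapsto x$ is a graph Laplacian with positive weights. By the inverse function theorem, $u_s-u_t$ is a $C^2$ function of the balanced injection near $x$. By \eqref{eq:adjoint}, its differential is $\sum J_eF_e'\,d\varphi_e=-\lambda^Tdx$. Since $(s,t)$ is active, there is a $K>0$ with
\[
-\lambda^T(\tilde x-x)\le K|\tilde x-x|^2
\]
for $\tilde x\in\s_x$ near $x$. After increasing $K$, this holds on all of $\s_x$. Now take $d=0$, wide nomination limits, and $c(q)=\lambda^Tq+(K+1)|q-x|^2$.
\end{proof}

\section{Coverage of Rights for DC OPF and OGF} \label{sec:gas}

Both systems in this section are GSS \cite{misra}, but they differ greatly in the rights that they can fund.

\subsection{DC Optimal Power Flow}

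The DC model is \eqref{eq:potential} with phase angles $u$, susceptances $k_e$, and $F_e(\varphi)=\varphi$. Line limits take the form \eqref{eq:diff}. For $\rho=1$, the sum in \eqref{eq:path} telescopes to $D_{st}-(u'_s-u'_t)\ge0$. Theorem~\ref{thm:path} thus recovers the full coverage known from \cite{hogan}.

\subsection{Steady-State Optimal Gas Flow}

A pipe $e=(i,j)$ has resistance $\beta_e>0$, mass flow $\phi_e$, and inlet compression ratio $\alpha_e$. Let $\pi_i$ be the squared pressure at node $i$. The gas system of \cite{misra} is
\begin{subequations} \label{eq:gas}
\begin{align}
&x=\dv\phi,\qquad a_e:=\alpha_e\pi_i-\pi_j=\beta_e\phi_e|\phi_e|, \label{eq:weymouth}\\
&\pi_i\in[\underline\pi_i,\overline\pi_i],\quad
\alpha_e\pi_i\in[\underline\pi_e,\overline\pi_e],\quad
\alpha_e\in[1,\overline\alpha_e], \label{eq:profile}
\end{align}
\end{subequations}
with operating cost $C=\sum_ec_e(\alpha_e)$. A pipe without a compressor has $\overline\alpha_e=1$ and $c_e\equiv0$.

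\begin{assumption} \label{as:gas}
Each pressure interval in \eqref{eq:profile} contains $[\pi_c-W_0,\pi_c]$ and lies in $[\pi_{\max}-W,\pi_{\max}]\subset(0,\infty)$, where $W_0\ge0$ and $W>0$. Each $c_e$ is non-decreasing, is convex as a function of $\ln\alpha$, and has $c_e(1)=0$.
\end{assumption}

The case $W_0=0$ is the common-pressure assumption used in \cite{misra}. Admissible costs include the increasing convex functions that vanish at $1$, and $\alpha^h-1$ for any $h>0$.

Give pipe $e$ the length $l_e=1$ if $c_e\equiv0$, and $l_e=2$ otherwise. Let $\ell$ be the greatest length of a simple path in the undirected graph.

\begin{theorem} \label{thm:gas}
Let Assumption~\ref{as:gas} hold.

(a) Every KKT point satisfies $\rev\ge2(\pi_c/\pi_{\max})\,C$.

(b) If $\underline\pi_e\le\underline\pi_i$ for each pipe $e=(i,j)$, then every KKT point is $\rho$-adequate with
\begin{equation} \label{eq:rhogas}
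\rho=\frac{2W_0}{W_0+\ell W}.
\end{equation}
If all pressure intervals coincide and $C\equiv0$, then $\rho=2/n$, where $n$ is the number of nodes on a longest simple path.

(c) Fix any connected graph with no compressors and one common pressure interval of width $W$. Let $n'\le n$ be the largest integer with $n'\equiv2\pmod4$. For every $\rho>2/n'$, there are resistances and strictly convex bids whose global optimum is not $\rho$-adequate.
\end{theorem}

\begin{proof}
Let $J_e/2$ be the multiplier of $\beta_e\phi_e|\phi_e|-a_e=0$. Stationarity in $\phi$ gives
\begin{equation} \label{eq:gasprice}
\lambda_j-\lambda_i=J_e\beta_e|\phi_e|,\qquad\mbox{so}\quad\rev=\sum_eJ_ea_e.
\end{equation}
Call $(\hat\pi,\hat\alpha)$ a \emph{profile} if it satisfies \eqref{eq:profile}, and put $\hat a_e=\hat\alpha_e\hat\pi_i-\hat\pi_j$. The constraints \eqref{eq:profile} are linear in the coordinates $(\pi_i,\alpha_e\pi_i)$, so they hold along the segment to any profile in those coordinates. At the start of this segment, $\dot a_e=\hat a_e-a_e$ and $\dot\alpha_e=(\hat\alpha_e-\alpha_e)\hat\pi_i/\pi_i$. Stationarity in $(\pi,\alpha)$ gives $\dot C\ge\frac12\sum J_e\dot a_e$, that is,
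\begin{equation} \label{eq:test}
\rev\ge\sum_eJ_e\hat a_e+2\sum_ec_e'(\alpha_e)(\alpha_e-\hat\alpha_e)\frac{\hat\pi_i}{\pi_i}.
\end{equation}
The last sum is non-negative if $\hat\alpha_e=1$ whenever $l_e=2$. All profiles below have this property.

(a) Use the constant profile $\hat\pi=\pi_c$, $\hat\alpha=1$ from \cite{misra}. It has $\hat a=0$ and $\hat\pi_i/\pi_i\ge\alpha_e\pi_c/\pi_{\max}$. Convexity in $\ln\alpha$ gives
\[
c_e(\alpha)\le\alpha c_e'(\alpha)\ln\alpha\le\alpha(\alpha-1)c_e'(\alpha),
\]
and (a) follows from \eqref{eq:test}.

(b) Direct each pipe with $J_e\ne0$ according to the sign of $J_e$. By \eqref{eq:gasprice}, prices do not decrease along these arcs. They are therefore constant on any directed cycle, and $\phi_e=0$ on that cycle. Cancel directed cycles one at a time to obtain an acyclic flow $\tilde J$. Each $\tilde J_e$ lies between $0$ and $J_e$, and $J-\tilde J$ is a circulation supported on pipes with $\phi_e=0$.

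Let $z\in\s_x$ be realized by $(\phi',\pi',\alpha')$, with drops $a'_e$. Then $\pay(z)=\sum\tilde J_e\beta_e|\phi_e|\phi'_e$. Since $|a_e|,|a'_e|\le W$, we have
\begin{equation} \label{eq:amgm}
2\tilde J_e\beta_e|\phi_e|\phi'_e\le W|\tilde J_e|+\tilde J_ea'_e.
\end{equation}
Indeed, if $\tilde J_e\phi_e'\ge0$, this follows from $2\sqrt{|a_ea_e'|}\le W+|a_e'|$. Otherwise the left side is non-positive and the right side is non-negative. We bound the sum of the right sides using two profiles built from $J$.

The first has $\hat\pi=\pi'$. It has $\hat\alpha_e=\alpha_e'$ if $l_e=1$ and $J_e>0$, and $\hat\alpha_e=1$ otherwise. It is a profile because $\underline\pi_e\le\underline\pi_i$. As $0\le a_e'-\hat a_e\le W$, it satisfies
\[
\tilde J_ea_e'\le\tilde J_e\hat a_e+(l_e-1)W|\tilde J_e|.
\]
Since $J-\tilde J$ is a circulation and $\hat\alpha_e>1$ only where $J_e>0$,
\[
\sum_e(J_e-\tilde J_e)\hat a_e=\sum_e(J_e-\tilde J_e)(\hat\alpha_e-1)\pi_i'\ge0.
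\]
Thus $\sum\tilde J_e\hat a_e\le\rev$ by \eqref{eq:test}, and summing \eqref{eq:amgm} yields
\begin{equation} \label{eq:first}
2\pay(z)\le\rev+W\sum_el_e|\tilde J_e|.
\end{equation}

For the second profile, let $h_i\in[0,\ell]$ be the greatest length of a directed path of $\tilde J$ that starts at $i$. Take $\hat\alpha=1$ and $\hat\pi_i=\pi_c-W_0+W_0h_i/\ell$. Because $\tilde J$ is acyclic, $h$ falls by at least $l_e$ along each of its arcs. Here $\hat a$ is a vector of potential differences, so it is orthogonal to $J-\tilde J$. Hence \eqref{eq:test} gives
\begin{equation} \label{eq:second}
\rev\ge\sum_e\tilde J_e\hat a_e\ge\frac{W_0}{\ell}\sum_el_e|\tilde J_e|.
\end{equation}
Together, \eqref{eq:first} and \eqref{eq:second} give $2W_0\pay(z)\le(W_0+\ell W)\rev$. In the special case, $W_0=W$ and $\ell=n-1$.

(c) Up to a shift of the potentials, the system is \eqref{eq:potential} with $F_e(\varphi)=\varphi|\varphi|$, $k_e=\beta_e^{-1/2}$, and $D_{st}=W$ for all pairs. On a path with $n'$ nodes, set
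\begin{align*}
u&=W\,(1,0,0,1,\ 1,0,0,1,\ \ldots,\ 1,0),\\
u'&=W\,(1,0,1,0,\ 1,0,1,0,\ \ldots,\ 1,0),
\end{align*}
and set both to zero elsewhere. The two ends form an active pair. On the $n'/2$ odd-numbered edges, $|\varphi_e|=\varphi_e'=\sqrt W$, and on the other edges of the path $\varphi_e=0$. The sum in \eqref{eq:path} is therefore $2W(1-\rho n'/2)<0$. Keeping the ends fixed, perturb $u$ within $[0,W]$ so that all its entries are distinct. The sum remains negative and all $F_e'$ become positive, so Theorem~\ref{thm:path} applies.
\end{proof}

With common pressure limits, averaging (a) and (b) gives
\begin{equation}
\rev\ge C+\frac{\pay(z)}{\ell+1}\qquad\forall z\in\s_x,
\end{equation}
so compression and scaled rights can be paid at the same time. Since $n'\ge n-3$, parts (b) and (c) determine the worst-case ratio $1/\rho$ on every graph to within $3/2$. They determine it exactly when $n\equiv2\pmod4$.

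\section{Binding Voltage Limits in AC Optimal Power Flow} \label{sec:ac}

If no lower voltage limit binds, scaling down all voltages gives a lift toward zero. Theorem~\ref{thm:main}(a) then yields the guarantee of \cite{ndrio,misra}. We now allow these limits to bind.

\subsection{Networks with Losses}

Let $V_i=v_ie^{\ii\theta_i}$, and let line $e=(i,j)$ have impedance $R_e+\ii X_e=e^{\ii\psi_e}/Y_e$ with $Y_e>0$. A star denotes complex conjugation. The system is
\begin{subequations} \label{eq:ac}
\begin{align}
&S_{ij}=Y_ee^{\ii\psi_e}V_i(V_i-V_j)^*,\qquad |S_{ij}|^2\le\overline s_e^2, \label{eq:acline}\\
&x_i=\textstyle\sum_{j\in\partial i}S_{ij}-\ii b_iv_i^2,\qquad 0<\underline v_i\le v_i\le\overline v_i,
\end{align}
\end{subequations}
where $\partial i$ is the set of neighbors of $i$ and \eqref{eq:acline} holds at both ends of each line. Line charging is included in the bus susceptances $b_i$, and line limits apply to series flows. We take $C=0$ and combine the active and reactive prices as $\lambda_i=\lambda_i^p+\ii\lambda_i^q$, so that $\rev=-\sum\re(\lambda_ix_i^*)$.

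For each line, put $\sigma_e=\ln(v_i/v_j)$, $\theta_e=\theta_i-\theta_j$, and
\begin{align*}
f_e&=\sinh\sigma_e+\ii\sin\theta_e,\\
M_e&=(\lambda_i^p+\lambda_j^p)\cos\psi_e+(\lambda_i^q+\lambda_j^q)\sin\psi_e.
\end{align*}
The number $M_e$ measures the price of the losses on the line. Given parameters $\tau>0$ and $\psi,\xi\in\R$, we define a price-dependent target state by
\begin{equation} \label{eq:target}
\ln\hat v_i+\ii\hat\theta_i=\xi-\tau e^{\ii\psi}\lambda_i^*,
\end{equation}
and we set
\begin{align*}
\kappa&=\max_e\max\{\cosh\sigma_e-1,\ 1-\cos\theta_e\},\\
\varepsilon&=\kappa+2\max_i|\ln(\hat v_i/v_i)|,\\
\eta_e&=2\big(\cos(\psi_e-\psi)-\kappa\big)\tau M_e-\frac{(\tau M_e+\varepsilon)^2}{1-\varepsilon}.
\end{align*}

\begin{condition} \label{con:ac}
For some $\tau,\psi,\xi$, we have $\varepsilon<1$ and

(i) $\underline v_i\le\hat v_i\le\overline v_i$ and $b_i\lambda_i^q\ge0$ at every bus;

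(ii) $|\theta_e|<\pi/2$, $M_e>0$, and $\eta_e\ge0$ on every line;

(iii) $\tau|\lambda_i-\lambda_j|\le(1-\varepsilon)|f_e|$ on every line at its limit.
\end{condition}

\begin{theorem} \label{thm:ac}
A KKT point that satisfies Condition~\ref{con:ac} has $\rev\ge0$, whichever voltage limits bind. It is moreover $\rho$-adequate with
\[
\rho=\frac{\min_iv_i^2}{\max_i\overline v_i^2}\,\min_e\eta_e.
\]
\end{theorem}

\begin{proof}
Fix a line and omit its index, except on $\psi_e$. Put $w=v_iv_j$, $L=\cosh\sigma-\cos\theta$, and $\Delta=e^{-\ii\psi_e}(\lambda_j-\lambda_i)$. Then $S_{ij}^*=Ye^{-\ii\psi_e}w(L+f)$ and $S_{ji}^*=Ye^{-\ii\psi_e}w(L-f)$. Hence $\rev=\sum_er_e+\sum_ib_i\lambda_i^qv_i^2$, where
\begin{equation} \label{eq:r}
r=Yw\,[-ML+\re(\Delta f)].
\end{equation}
The identity $\cosh\sigma-1=\sinh^2\sigma/(1+\cosh\sigma)$ and the bound $1-\cos\theta\ge\frac12\sin^2\theta$ show that, in any state,
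\begin{equation} \label{eq:L}
L\ge|f|^2/(1+\cosh\sigma).
\end{equation}

\emph{The variation.} Move $(\ln v,\theta)$ linearly toward the target \eqref{eq:target}, and let a dot denote the initial derivative. Then $\dot w=\omega w$ with $|\omega|\le\varepsilon-\kappa$, and $\dot\sigma+\ii\dot\theta=h-(\sigma+\ii\theta)$, where $h=\tau e^{\ii\psi}(\lambda_j-\lambda_i)^*$. Note that
\begin{equation} \label{eq:h}
|h|=\tau|\Delta|,\qquad \re(\Delta h)=\tau|\Delta|^2\cos(\psi_e-\psi).
\end{equation}
Let $A=(1+\omega)L+\dot L$ and $B=(1+\omega)f+\dot f$. We have
\[
A=(1+\omega)L-\sigma\sinh\sigma-\theta\sin\theta+\re(f^*h).
\]
Use $\sigma\sinh\sigma\ge2(\cosh\sigma-1)$ and $\theta\sin\theta\ge\sin^2\theta\ge(2-\kappa)(1-\cos\theta)$ to obtain
\begin{align}
A&\le|f||h|-(1-\varepsilon+\kappa)(\cosh\sigma-1) \nonumber\\
&\qquad-(1-\varepsilon)(1-\cos\theta) \nonumber\\
&\le|f||h|-\tfrac12(1-\varepsilon)|f|^2. \label{eq:A}
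\end{align}
The last step uses $(1-\varepsilon+\kappa)/(2+\kappa)\ge(1-\varepsilon)/2$. Next,
\begin{align*}
\re B&=(1+\omega-\sigma\coth\sigma)\sinh\sigma+\cosh\sigma\,\re h,\\
\im B&=(1+\omega-\theta\cot\theta)\sin\theta+\cos\theta\,\im h,
\end{align*}
with limits taken at zero. Since $1\le\sigma\coth\sigma\le\cosh\sigma$ and $\cos\theta\le\theta\cot\theta\le1$, it follows that
\begin{equation} \label{eq:B}
|B-h|\le\varepsilon|f|+\kappa|h|.
\end{equation}

\emph{Feasibility.} By (i), the variation respects the voltage limits. Also $|S_{ij}|^2=2Y^2v_i^2wL$, whose derivative is $2Y^2v_i^2w$ times
\[
A-\big(1-2\ln(\hat v_i/v_i)\big)L\le|f||h|-(1-\varepsilon)|f|^2.
\]
This bound uses \eqref{eq:L}, \eqref{eq:A}, and $2\ln(\hat v_i/v_i)\le\varepsilon-\kappa$. By (iii), it is non-positive on a line at its limit. The same holds at the other end of the line. The variation thus lies in $\F$, and Lemma~\ref{lem:basic} gives
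\begin{equation} \label{eq:acsum}
\rev\ge\sum_e(r_e+\dot r_e)+(1-\varepsilon)\sum_ib_i\lambda_i^qv_i^2.
\end{equation}

\emph{Revenue.} We have $r+\dot r=Yw[-MA+\re(\Delta B)]$. By \eqref{eq:h}--\eqref{eq:B},
\begin{align}
\frac{r+\dot r}{Yw}&\ge\tfrac12(1-\varepsilon)M|f|^2-(\tau M+\varepsilon)|f||\Delta| \nonumber\\
&\qquad+\tau\big(\cos(\psi_e-\psi)-\kappa\big)|\Delta|^2 \nonumber\\
&\ge\eta\,|\Delta|^2/(2M), \label{eq:lower}
\end{align}
where we minimized over $|f|$. Hence $\rev\ge0$.

\emph{Rights.} Let a primed state realize $z\in\s_x$. Apply \eqref{eq:r} and \eqref{eq:L} to it, maximize over $|f'|$, and use $w'(1+\cosh\sigma')=(v_i'+v_j')^2/2$. This gives
\[
r'\le Y\,\frac{(v_i'+v_j')^2}{4}\,\frac{|\Delta|^2}{2M},
\]
so $\rho r'\le r+\dot r$ by \eqref{eq:lower}. Finally, $\eta\le2\tau M-(\tau M)^2/(1-\varepsilon)\le1-\varepsilon$, so $\rho(v_i')^2\le(1-\varepsilon)v_i^2$. Comparing $\rho\pay(z)$ with \eqref{eq:acsum} term by term completes the proof.
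\end{proof}

Neither Condition~\ref{con:ac} nor $\rho$ involves the size or topology of the network. The ratio $\rho$ tends to one as the voltage band and $\varepsilon$ shrink, $\psi_e\to\psi$, and $\tau M_e\to1$. The following instance has explicit constants.

\begin{corollary} \label{cor:ac}
Let all voltage limits be $[0.95,1.05]$, and let $0\le R_e\le0.6X_e$ on all lines. Consider a KKT point with $|\theta_e|\le18^\circ$ and $b_i\lambda_i^q\ge0$ throughout. Suppose that, for some $m>0$,

(i) $m\le M_e\le16m$ on every line;

(ii) any two reactive prices differ by at most $m$;

(iii) $|\lambda_i-\lambda_j|\le16m|\sin\theta_e|$ on every line at its limit.

\noindent Then $\rev\ge0$.
\end{corollary}

\begin{proof}
Take $\psi=\pi/2$ and $\tau=1/(20m)$, so that $\ln\hat v_i=\xi-\tau\lambda_i^q$. Choose $\xi$ to place these numbers within $0.025$ of the midpoint of $[\ln0.95,\ln1.05]$. Then $\kappa<0.049$ and $\varepsilon<0.049+0.101+0.05=0.2$. Also $\cos(\psi_e-\psi)-\kappa\ge1.36^{-1/2}-0.049>0.8$. With $t=\tau M_e\in[0.05,0.8]$, we get $\eta_e\ge1.6t-1.25(t+0.2)^2$. This concave function is positive at both endpoints. Hypothesis (iii) gives Condition~\ref{con:ac}(iii).
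\end{proof}

These results reach points where LSS fails. Take one purely inductive line with no shunts and a slack line limit, and let $v=(1.05,0.95)$ and $\theta_1=\theta_2$. With equal active prices and $\lambda^q=(1,2)$, the revenue is $Y(3v_1v_2\cos\theta-v_1^2-2v_2^2)$. It is stationary in $\theta$, increasing in $v_1$, and decreasing in $v_2$. Hence $\lambda\in\Lambda$, and Corollary~\ref{cor:ac} applies with $m=3$. However, $v_2^2=|x_2|^2/(Y|x_1+x_2|)$ in every state with non-zero flow, so scaling $x$ down slightly violates the lower limit on $v_2$.

\subsection{Lossless Networks with Regulated Voltages}

Now let $R_e=0$, let all voltages be fixed at one, and let reactive power be free and unlimited. Both voltage limits then bind at every bus, and $M_e=0$. Impose $|\theta_i-\theta_j|\le\Theta$ on all lines, where $0<\Theta<\pi/2$ and the angles are real numbers. This is system \eqref{eq:potential} with $u=\theta$, $F_e=\arcsin$, and susceptances $k_e$. Define
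\[
\varsigma=\inf_{-\Theta<a\le\Theta}\frac{\tan a+\tan\Theta}{a+\Theta},\qquad
n^*=\frac{\tan\Theta}{\tan\Theta-\varsigma\Theta}.
\]
The choice $a=\Theta/2$ shows that $\varsigma\Theta<\tan\Theta$.

\begin{theorem} \label{thm:cycle}
If no cycle has more than $n^*$ lines, then $\rev\ge0$ at every KKT point, for all susceptances and bids. If some cycle has at least $3\lfloor\cot^2(\Theta/2)\rfloor+3$ lines, then there are susceptances and strictly convex bids with $\rev<0$ at the global optimum. Both thresholds are $12/\Theta^2+O(1)$ as $\Theta\to0$. For $\Theta=30^\circ$, adequacy holds for all susceptances and bids if and only if no cycle has more than $41$ lines.
\end{theorem}

\begin{proof}
For $\rho=0$, the sum in \eqref{eq:path} is $\sum_P\tan\theta_e$. Here $P$ joins the ends of a line at its limit, so $\sum_P\theta_e=\Theta$. If $P$ is that line, the sum is positive. Otherwise $P$ and the line form a cycle of $n$ lines. Summing $\tan\theta_e\ge\varsigma(\theta_e+\Theta)-\tan\Theta$ over $P$ gives
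\[
\sum_{e\in P}\tan\theta_e\ge\tan\Theta-n(\tan\Theta-\varsigma\Theta),
\]
which is non-negative for $n\le n^*$. The first claim follows from Theorem~\ref{thm:path}.

For the second claim, let $T=\tan(\Theta/2)$ and $m=\lfloor T^{-2}\rfloor+1$. Along a cycle with at least $3m$ nodes, assign the angles $(\Theta,\Theta/2,0)$ repeated $m$ times. Assign zero to all other nodes. This state is feasible, and the line that closes the cycle is at its limit. Along the rest of the cycle,
\[
\sum\tan\theta_e=2mT-\frac{2(m-1)T}{1-T^2}=\frac{2T(1-mT^2)}{1-T^2}<0,
\]
so the converse in Theorem~\ref{thm:path} applies.

The quotient that defines $\varsigma$ is $1+\frac13(a^2-a\Theta+\Theta^2)+O(\Theta^4)$, uniformly in $a$. Thus $\varsigma=1+\Theta^2/4+O(\Theta^4)$, which gives the asymptotic claim.

For $\Theta=\pi/6$, we have $T^{-2}=7+4\sqrt3$ and hence $3m=42$. The function $\tan a+\tan\Theta-1.076(a+\Theta)$ vanishes at $-\Theta$ and is positive at $\Theta$. Its only interior local minimum is at $\tan a=\sqrt{0.076}$, where it exceeds $10^{-4}$. Therefore $\varsigma\ge1.076$ and $n^*>41$.
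\end{proof}

In particular, the hypotheses on $M_e$ in Condition~\ref{con:ac} cannot simply be omitted.

\section{Conclusions} \label{sec:conc}

We have given necessary and sufficient conditions for locational prices to fund a stated obligation in a non-convex network market. At a given operating point, the test is a linear program. Over all bids at global optima, and without operating costs, the portfolios that are always funded form the kernel of the set of feasible injections.

For gas pipelines with common pressure limits, marginal prices pay for compression twice over. However, simultaneous feasibility alone does not secure transportation rights, and in the worst case they must be scaled by $2/n$. That worst case lets every node both buy and sell, and better ratios may hold under restrictions on who can trade. For AC networks, binding voltage limits are compatible with adequacy on networks of any size when losses are priced and prices are not too dispersed. That condition is sufficient only, and we do not claim that its constants are optimal. When losses are unpriced and voltages are regulated, adequacy is governed by the length of the longest cycle.

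\end{document}
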